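# Curvature Integral and Iteration Count of a Predictor-Corrector Method for Semidefinite Programming in a Fixed Neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of iterations of Ohara's predictor-corrector method for semidefinite programming by an integral of the second fundamental form of the feasible region along the central path. The bound holds for every neighborhood size $\beta\le1/4$, and the matrix order $n$ enters only through $\log n$. For fixed $\beta$ and exact correctors, it is attained up to a constant factor over a polynomial range of the parameters. In particular, the known asymptotic formula for $\beta\to0$ can underestimate the count at fixed $\beta$ by a factor of order $\log n/\log\log n$.

## 1 Introduction

The idea of measuring the cost of path following by the curvature of the central path goes back to Sonnevend, Stoer and Zhao [11]. For linear programming (LP), Zhao and Stoer [12] bounded the iterations of primal-dual methods by a primal-dual curvature integral plus the logarithm of the gap reduction. Monteiro and Tsuchiya [5] showed that this integral gives the exact asymptotics when the neighborhood shrinks. More recent work on LP compares algorithms with the best polygonal approximation of the path [1, 2].

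For semidefinite programming (SDP), Ohara [7] singled out a quantity that belongs to the feasible region alone: its second fundamental form $H^*$ for the dual connection $\nabla^*$. If $H^*=0$, one step in the dual coordinate reaches any point of the central path [7, Theorem 4.2]. In general, a uniform bound on $H^*$ along the path yields an admissible length for a single predictor step, provided that the corrector is exact [7, Theorem 5.4].

Ohara and Tsuchiya [9], Kakihara, Ohara and Tsuchiya [3, 4], and Ohara, Ishi and Tsuchiya [8] developed this into a theory of curvature integrals. For the part $t_0\le t\le t_1$ of the central path $P(t)$, the integral associated with Ohara's method is

$$K=\int_{t_0}^{t_1}\|H^*(\dot P,\dot P)\|_P^{1/2}\,dt. \tag{1.1}$$

If $N$ is the number of iterations in a neighborhood of size $\beta$, then $\sqrt\beta N$ tends to a fixed multiple of $K$ as $\beta\to0$ with the problem held fixed. This limit gives no bound for a given $\beta$, and to our knowledge no such bound in terms of (1.1) has been published. The primal-dual integral is no substitute, since it can exceed $K$ by a power of the matrix order $n$ (see the Example in Section 5). The present paper proves a bound for given $\beta$ and shows that its form is optimal.

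Section 2 collects the geometric preliminaries, and Section 3 describes the algorithm. Section 4 contains the main tool, a reverse Hölder inequality which prevents the curvature from concentrating in thin spikes.

Section 5 treats the iteration count. Put $\Lambda=3+\log n$ and $L=\log(t_1/t_0)$. For $0<\beta\le1/4$ and a sufficiently accurate corrector we prove

$$N\le 1+\frac{\gamma}{\sqrt\beta}\,\frac{\Omega}{\log(\Omega/K)},\qquad \Omega=(1+K)\Lambda+L, \tag{1.2}$$

where $\gamma$ is an absolute constant. Letting $K\to0$ gives $N=1$, which is Theorem 4.2 of [7]. Neither the uniform bound nor the exact corrector of [7, Theorem 5.4] is needed when $K>0$, and no nondegeneracy or strict complementarity is assumed. We also prove the converse estimate $K=O(\Lambda^2N+\Lambda L)$ for every problem.

Finally, Section 6 shows that (1.2) is sharp for fixed $\beta$ and exact correctors. If $K$ exceeds an absolute constant, $L\ge1$, and both are at most $n^{1/6}$, then the worst case over problems with parameters at most $K$ and $L$ has order exactly

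$$\frac{K\log n+L}{\log(\log n+L/K)}.$$

Thus no bound depending only on $K$, $L$ and $\beta$ exists for this method.

**Notation:** $Sym(n)$ and $PD(n)$ are the real symmetric and the positive definite matrices of order $n$, and $\langle A,B\rangle=\operatorname{tr}AB$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $\|A\|_Y=\|Y^{-1/2}AY^{-1/2}\|$. The length of an interval $J$ is $|J|$.

**Convention:** The constants implied by $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ are absolute.

## 2 Preliminaries on the Geometry of the Central Path

Let $E_0,\dots,E_m\in Sym(n)$, with $E_1,\dots,E_m$ linearly independent, and consider

$$\min c^Tx\quad\text{s.t.}\quad E_0+\sum_{i=1}^m x^iE_i\succeq0. \tag{2.1}$$

Put $\mathcal V=\operatorname{span}\{E_1,\dots,E_m\}$ and $\mathcal L=PD(n)\cap(E_0+\mathcal V)$, and choose $C\in Sym(n)$ with $\langle C,E_i\rangle=c_i$. Throughout, $\mathcal L$ is nonempty and the optimal set is nonempty and bounded. Then the central path exists and is smooth for $t>0$. It is characterized by

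$$P(t)\in\mathcal L,\qquad Z(t):=P(t)^{-1}\in tC+\mathcal V^\perp, \tag{2.2}$$

and its objective value is within $n/t$ of the optimum. The matrix $Z$ represents the dual coordinate.

The metric at $P$ is $\|\cdot\|_P$. For $A\in\mathcal V$, the vector $H^*(A,A)$ is the component of $\nabla^*_AA=-2AP^{-1}A$ normal to $\mathcal V$ [7]. We write

$$k(t)=\|H^*(\dot P,\dot P)\|_P,\qquad K(J)=\int_J\sqrt k\,dt,\qquad K=K([t_0,t_1]).$$

It is convenient to compute in a moving frame. Let $F$ solve $\dot F=-\frac12P\dot ZF$ with $F(t_0)=P(t_0)^{1/2}$. Differentiation shows that $F^TZF=I$ for all $t$, so $FF^T=P$. Define

$$p=F^T\dot ZF,\qquad h=F^T\ddot ZF,\qquad R=\|p\|_{op}.$$

Let $Q=Q(t)$ be the orthogonal projection onto $F^T\mathcal V^\perp F$. Its kernel is $F^{-1}\mathcal VF^{-T}$.

For a fixed $s$, the congruence by $F(s)$ transforms the problem into an equivalent one with $Z(s)=I$ and $\dot Z(s)=p(s)$. We call this *normalizing at $s$*.

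**Lemma 2.1:** Along the central path,

$$\dot p=h-p^2,\qquad h=2Q(p^2),\qquad k=\|h\|=\|\ddot Z\|_Z, \tag{2.3}$$

$$\|\dot h\|\le6\|Q(p^3)\|+7Rk, \tag{2.4}$$

$$\|p\|\le\sqrt n/t,\qquad k\le2n/t^2. \tag{2.5}$$

**Proof:** The identity $\dot F=-\frac12Fp$ gives $\dot p=h-p^2$ and $\dot h=h_3-\frac12(ph+hp)$, where $h_3=F^TZ^{(3)}F$. By (2.2), $Q$ fixes $h$ and $h_3$.

The first three derivatives of $P=Z^{-1}$ lie in $\mathcal V$. Their images under $A\mapsto F^{-1}AF^{-T}$ are

$$-p,\qquad 2p^2-h,\qquad -6p^3+3(ph+hp)-h_3,$$

so $Q$ annihilates these three matrices. The image of $H^*(\dot P,\dot P)$ is $-2Q(p^2)$. This proves (2.3) and (2.4).

Finally, $Z-t\dot Z\in\mathcal V^\perp$, so $I-tp$ is orthogonal to $tp$. Hence $\|tp\|^2\le n$, and $k\le2\|p\|^2\le 2n/t^2$. Q.E.D.

Since $-RZ\preceq\dot Z\preceq RZ$, we also have

$$Z(t)\succeq e^{-D}Z(s),\qquad \|A\|_{Z(t)}\le e^{D}\|A\|_{Z(s)},\qquad\text{where } D=\Big|\int_s^tR\Big|. \tag{2.6}$$

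The Riccati equation in (2.3) controls the eigenvalues $p_1,\dots,p_n$ of $p$.

**Lemma 2.2:** Let $0<a<b$ and $\kappa=\int_a^bk$.

i) For $a<t<b$, we have $R(t)\le\kappa+1/\min(t-a,b-t)$.

ii) If $\rho\ge\max(R(a),R(b))$, then $\sum_i(|p_i(t)|-\rho)_+^2\le\kappa^2$ on $[a,b]$.

**Proof:** The substitution $(t,p)\mapsto(-t,-p)$ preserves the equation $\dot p=h-p^2$. We therefore estimate the positive eigenvalues starting from $a$, and the negative ones in the same way starting from $b$.

i) The largest eigenvalue $p_1$ is locally Lipschitz and satisfies $\dot p_1\le k-p_1^2$ almost everywhere. Thus $w(t)=p_1(t)-\int_a^tk$ is nonincreasing. If $w(t)>0$, then $0<w\le p_1$ and $\dot w\le-w^2$ on $[a,t]$. Hence $w(t)\le1/(t-a)$.

ii) Let $B$ be the positive part of $p-\rho I$. Then

$$\frac d{dt}\|B\|^2=2\langle B,h-p^2\rangle\le2k\|B\|,$$

so $\|B(t)\|\le\int_a^tk$. Likewise, the positive part of $-p(t)-\rho I$ has norm at most $\int_t^bk$. Q.E.D.

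## 3 The Algorithm in the Dual Coordinate

Let $\mathcal F_t=PD(n)\cap(tC+\mathcal V^\perp)$. By (2.2), $Z(t)$ minimizes the self-concordant function $\varphi(Y)=\langle E_0,Y\rangle-\log\det Y$ on $\mathcal F_t$. This is the corrector problem of [7, Section 5.1]. Its Newton decrement is

$$\lambda(Y)=\max\{\langle E_0-Y^{-1},W\rangle:\ W\in\mathcal V^\perp,\ \|W\|_Y\le1\}.$$

Here $E_0$ may be replaced by $P(t)$. So for $Y\in\mathcal F_t$,

$$\lambda(Y)\le\|Y^{1/2}P(t)Y^{1/2}-I\|=\|Y-Z(t)\|_{Z(t)}. \tag{3.1}$$

Conversely, (A.1) in the Appendix gives

$$\|Y-Z(t)\|_{Z(t)}\le2\lambda(Y)\qquad\text{if }\lambda(Y)\le1/4. \tag{3.2}$$

We study the method of [7] with the step length determined by $\lambda$. Fix $0<\beta\le1/4$ and $0\le\delta\le\beta/4$.

**Algorithm.** Start with $a=t_0$ and $Y\in\mathcal F_{t_0}$ such that $\lambda(Y)\le\delta/2$.

*Step 1.* Let $Y'$ minimize $\|\cdot\|_Y$ on $C+\mathcal V^\perp$, and put $Y(t)=Y+(t-a)Y'$.

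*Step 2.* Take the largest $b\le t_1$ such that $Y(t)\succ0$ and $\lambda(Y(t))\le\beta$ on $[a,b]$.

*Step 3.* Apply Newton's method to $\varphi$ on $\mathcal F_b$, starting at $Y(b)$, until $\lambda\le\delta/2$. Call the result $Y$ and set $a=b$. Return to Step 1 unless $b=t_1$.

Let $N$ be the number of iterations. By (3.2), $Y(t)\succeq Z(t)/2$ as long as $\lambda(Y(t))\le\beta$. Hence $b$ exists, $b>a$, and $\lambda(Y(b))=\beta$ unless $b=t_1$.

The value $\delta=0$ stands for the exact corrector assumed in [7]. In that case $Y=Z(a)$ and $Y'=\dot Z(a)$, so the predictor is the $\nabla^*$-geodesic tangent to the path.

**Lemma 3.1:** In every iteration,

$$\lambda(Y(b))\le\exp\Big(\int_a^bR\Big)\Big[\delta+3\delta(b-a)R(a)+(b-a)\int_a^bk\Big].$$

**Proof:** Normalize at $a$, so that $\|Y-I\|\le\delta\le1/16$. The matrix $\Delta=Y'-p$ lies in $\mathcal V^\perp$, while $p$ and $Y^{-1}Y'Y^{-1}$ lie in $\mathcal V$. Therefore

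$$\frac{\|\Delta\|^2}{(1+\delta)^2}\le\|\Delta\|_Y^2=\langle\Delta,\,p-Y^{-1}pY^{-1}\rangle\le\|\Delta\|\,R(a)\frac{\delta}{1-\delta}\Big(1+\frac1{1-\delta}\Big).$$

This gives $\|\Delta\|\le3\delta R(a)$. Now apply (2.6) and (3.1) to

$$Y(b)-Z(b)=(Y-I)+(b-a)\Delta-\int_a^b(b-t)\ddot Z(t)\,dt.$$

Q.E.D.

## 4 Step Length and Curvature

Lemma 3.1 involves $\int k$ and $\int R$, whereas only $\int\sqrt k$ is given. For an arbitrary function, $\int\sqrt k$ does not control $\int k$. This section derives the required estimates from the structure of the central path.

### 4.1 A reverse Hölder inequality

**Definition:** The *local scale* $\ell(s)$ is the solution $\ell\in(0,s)$ of

$$\ell\Big(\max_{|t-s|\le\ell}\big(R(t)+1/t\big)+\int_{s-\ell}^{s+\ell}k\Big)=\frac14. \tag{4.1}$$

The left side increases continuously and strictly from $0$ to $\infty$, so $\ell(s)$ is well defined. Comparing nested intervals gives $\ell(s')\le\ell(s)+|s-s'|$. Thus $\ell$ is 1-Lipschitz. Moreover,

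$$R(s)\le\frac1{4\ell(s)},\qquad \frac{s}{16\sqrt n}\le\ell(s)\le\frac s4. \tag{4.2}$$

The upper bounds are immediate. For the lower bound, (2.5) shows that the left side of (4.1) is at most $3y+8y^2$ with $y=\ell\sqrt n/s$.

**Lemma 4.1:** Let $J\subset(0,\infty)$ be a compact interval and let $0<r\le\min_J\ell$. Let $j\ge4$ be an integer such that $\|(rp)^j\|\le1$ on $J$. Then

$$\min(r,|J|)\int_Jk\le3\big(jK(J)^{4/3}+K(J)^2\big). \tag{4.3}$$

The value $j=\lceil\Lambda\rceil+1\le2\Lambda$ is always admissible.

**Proof:** The last assertion follows from $\|(rp)^j\|\le\sqrt n\,4^{-j}$.

We first show that $k$ is Lipschitz on $J$. Normalize at $s\in J$, write $p=p(s)$ and $Q=Q(s)$, and let $|\sigma|\le r$. Taylor's formula, (2.6) and (4.1) give

$$\|Z(s+\sigma)-(I+\sigma p)\|\le e^{1/4}/4<1/3.$$

Both $Z(s+\sigma)$ and $I+\sigma p$ have inverses of operator norm at most $4/3$. Hence $\|P(s+\sigma)-(I+\sigma p)^{-1}\|\le1$. Feasibility of the path means that $Q(P(s+\sigma)-I)=0$. Since

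$$(I+\sigma p)^{-1}=\sum_{i=0}^{j-1}(-\sigma p)^i+(-\sigma p)^j(I+\sigma p)^{-1},$$

the polynomial $\sum_{i=1}^{j-1}(-\sigma)^iQ(p^i)$ has norm at most $3$ on $[-r,r]$. Markov's inequality (A.2) yields

$$k(s)=2\|Q(p^2)\|\le3j^2/r^2,\qquad \|Q(p^3)\|\le j^3/(2r^3).$$

By (2.4) and $R\le1/(4r)$, the function $k$ is Lipschitz on $J$ with constant $B=5j^3/r^3$.

Let $k_*=\max_Jk$. Then $k\ge k_*/2$ on a subinterval of $J$ of length $\min(|J|,k_*/(2B))$. Integrating $\sqrt k$ over it gives

$$\sqrt{k_*}\le\max\Big(\sqrt2\,K(J)/|J|,\ \big(2\sqrt2\,BK(J)\big)^{1/3}\Big).$$

Since $\int_Jk\le\sqrt{k_*}\,K(J)$, (4.3) follows. Q.E.D.

### 4.2 Length of the path in the local scale

For an interval $J$ put $\mu(J)=\int_Jds/\ell(s)$. Estimating $\mu$ by Lemma 4.1 with $j\asymp\Lambda$ alone would lose a power of $\Lambda$. The next lemma avoids this loss: where $\ell$ has a deep minimum, a smaller $j$ is admissible.

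**Lemma 4.2:** Let $\ell_*=\min_{[a,b]}\ell$ and $2\le d\le\Lambda$. If $\ell(a),\ell(b)\ge e^d\ell_*$, then $K([a,b])\gtrsim(d/\Lambda)^{3/4}$.

**Proof:** Put $\kappa=\int_a^bk$ and $\rho=e^{-d}/(4\ell_*)$. By (4.2), $\rho$ is at least each of $R(a)$, $R(b)$ and $1/a$. Lemma 2.2 ii) gives $R\le\rho+\kappa$ on $[a,b]$.

Let $s\in[a,b]$ satisfy $\ell(s)=\ell_*$. Since $\ell$ is 1-Lipschitz, $[s-\ell_*,s+\ell_*]\subset[a,b]$. Hence (4.1) gives $1/4\le2\ell_*(\rho+\kappa)$, and so $\kappa\ell_*\ge1/16$.

Put $r=1/(16\kappa)$, so that $r\le\ell_*\le b-a$. We have $|p_i|\le2\max(\rho,(|p_i|-\rho)_+)$. By Lemma 2.2 ii) again,

$$\|(rp)^j\|\le\sqrt n\,(2r\rho)^j+(2r\kappa)^j\le\sqrt n\,(e^{-d}/2)^j+8^{-j}\qquad\text{on }[a,b].$$

This is at most $1$ for $j=4+\lceil\Lambda/d\rceil\le6\Lambda/d$. The left side of (4.3) for $J=[a,b]$ equals $1/16$. Therefore $K([a,b])\gtrsim j^{-3/4}$. Q.E.D.

**Proposition 4.3:** $\mu([t_0,t_1])\lesssim(1+K)\Lambda+L$.

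**Proof:** For an integer $y$, call a connected component $G$ of $\{s\in[t_0,t_1]:\ell(s)<e^y\}$ a *valley* of level $y$. Its *depth* is $y-\log\inf_G\ell$. For each valley of depth at least $2$, *mark* those of its endpoints at which $\ell=e^y$. We first count the marks.

By (4.2), $\log\ell$ takes at most $L+\Lambda$ integer values on $[t_0,t_1]$. So the valleys containing $t_0$ or $t_1$ produce $O(L+\Lambda)$ marks.

Any other valley is an open interval $(a,b)$ with $\ell(a)=\ell(b)=e^y$. By (4.2) its depth is at most $\log(4\sqrt n)\le\Lambda$. Two distinct valleys are disjoint or nested. If they are nested, their levels differ, so their depths differ by at least $1$. Thus, for each integer $d\ge2$, the valleys of this kind with depth in $[d,d+1)$ are disjoint. By Lemma 4.2 there are $O(K(\Lambda/d)^{3/4})$ of them. Summing over $d\le\Lambda$ gives $O(K\Lambda)$ further marks.

Now cut $[t_0,t_1]$ into intervals $U=[a,b]$ with $\mu(U)=1000$ and at most one remainder of smaller measure. Write $\ell_*=\min_U\ell$. There are three cases.

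a) If $b>2a$, then $U$ is one of $O(L)$ such intervals.

b) If $\max_U\ell>e^3\ell_*$, choose an integer $y$ with $e^2\ell_*\le e^y\le\max_U\ell$. Take the valley of level $y$ containing a minimizer of $\ell$ on $U$. It has depth at least $2$ and contains no maximizer of $\ell$ on $U$. So $U$ contains a mark. There are $O((1+K)\Lambda+L)$ such intervals.

c) Otherwise, let $s$ be the midpoint of $U$ and $\kappa=\int_Uk$. We have $\ell_*\le|U|/1000$, and hence $\ell(s)\le e^3\ell_*\le|U|/49$. For $|t-s|\le\ell(s)$, Lemma 2.2 i) gives $R(t)\le\kappa+4/|U|$, and $b\le 2a$ gives $1/t\le1/|U|$. Then (4.1) yields

$$1/4\le2e^3\ell_*\kappa+5/49,$$

so $\ell_*\kappa\gtrsim1$. Lemma 4.1 with $r=\ell_*$ shows that $K(U)\gtrsim\Lambda^{-3/4}$. There are $O(K\Lambda^{3/4})$ such intervals. Q.E.D.

## 5 Number of Iterations

### 5.1 Upper bound

We can now prove the main result.

**Theorem 5.1:** There is an absolute constant $\gamma$ with the following property. Let $\bar K>0$ be any number with $\bar K\ge K$, and put

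$$\Omega=(1+\bar K)\Lambda+L,\qquad A=\Omega/\bar K. \tag{5.1}$$

If $0<\beta\le1/4$ and $0\le\delta\le\frac\beta4A^{-1/8}$, then

$$N\le1+\frac\gamma{\sqrt\beta}\,\frac{\Omega}{\log A}. \tag{5.2}$$

**Proof:** Note that $A\ge\Lambda\ge3$, and put $\theta=(\log A)/24$. Cut $[t_0,t_1]$ into $w=\lceil\mu([t_0,t_1])/\theta\rceil$ intervals $J$ with $\mu(J)\le\theta$. By Proposition 4.3,

$$w-1\lesssim\Omega/\log A,\qquad w\lesssim\Omega.$$

At most $w-1$ steps $[a,b]$ contain a cut point in their interior, and at most one step ends at $t_1$. Each remaining step lies in a single $J$ and has $\lambda(Y(b))=\beta$. We count these remaining steps.

Fix $J$ and put $r=\min_J\ell$. Since $|(\log\ell)'|\le1/\ell$ almost everywhere, $\ell\le e^\theta r$ on $J$. Therefore

$$|J|\le\theta e^\theta r\le e^{2\theta}r,\qquad \int_JR\le\theta/4,\qquad |J|\max_JR\le e^{2\theta}/4.$$

For a remaining step in $J$, Lemma 3.1 gives

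$$\beta\le2\delta e^{3\theta}+e^\theta(b-a)\int_a^bk.$$

The first term is at most $\beta/2$, because $e^{3\theta}=A^{1/8}$. Hence $(b-a)\int_a^bk\ge\beta e^{-\theta}/2$. Take square roots, sum over these steps, and apply the Cauchy-Schwarz inequality and Lemma 4.1. The number of remaining steps in $J$ is then at most

$$\Big(\frac{2e^\theta}\beta\,|J|\int_Jk\Big)^{1/2}\lesssim\frac{e^{2\theta}}{\sqrt\beta}\Big(\sqrt\Lambda\,K(J)^{2/3}+K(J)\Big).$$

By Hölder's inequality and $\Lambda\le A$, the sum over all $J$ is

$$\lesssim\frac{A^{1/12}}{\sqrt\beta}\Big(\sqrt\Lambda\,\Omega^{1/3}\bar K^{2/3}+\bar K\Big)\le\frac{2\,\Omega A^{-1/12}}{\sqrt\beta}\lesssim\frac{\Omega}{\sqrt\beta\log A}.$$

Q.E.D.

The first part of the following corollary extends [7, Theorem 4.2] from zero curvature to a small curvature integral. The second part dispenses with the exact corrector and needs no knowledge of $K$.

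**Corollary 5.2:** i) If $\delta=0$ and $K\le\exp(-3\gamma(\Lambda+L)/\sqrt\beta)$, then $N=1$.

ii) If $\beta=1/4$ and $\delta=1/(16(2\Lambda+L))$, then

$$N\lesssim\frac{(1+K)\Lambda+L}{\log\big(\Lambda+L/(1+K)\big)},$$

and each corrector takes $O(1+\log\log(\Lambda+L))$ Newton steps.

**Proof:** For i), let $\bar K$ be the stated exponential. Then $1\le\Omega\le2(\Lambda+L)$, so the last term of (5.2) is at most $2/3$.

For ii), take $\bar K=1+K$. Then $\Lambda+L/(1+K)\le A\le2\Lambda+L$, so $\delta$ is admissible and (5.2) gives the bound on $N$. The number of Newton steps follows from (A.1). Q.E.D.

**Example:** In our notation the primal-dual curvature integral of [11, 5, 4] is

$$K_{PD}=\int_{t_0}^{t_1}\|tp-t^2p^2\|^{1/2}\,\frac{dt}t.$$

Since $Q(tp-t^2p^2)=-t^2h/2$, we have $K\le\sqrt2K_{PD}$ (compare [3]). The ratio can be large.

Minimize $Mx$ subject to $M$ copies of $x\ge0$ and $M^2$ copies of $M+x\ge0$, and take $[t_0,t_1]=[2,3]$. The entries of $Z$ are $z=1/x$ and $(t-z)/M$, where $t=z+1-1/(Mz+1)$. For large $M$ we get $\ddot z=O(1/M)$, so $K=O(1)$. On the other hand, $tp$ has $M$ eigenvalues equal to $t/(t-1)+O(1/M)$, so $K_{PD}\gtrsim M^{1/4}\asymp n^{1/8}$.

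### 5.2 A converse for every problem

**Theorem 5.3:** Suppose that $[t_0,t_1]$ is divided into $N'$ intervals, and that on each of them some affine function $Y(t)\in\mathcal F_t$ satisfies $\lambda(Y(t))\le1/4$. Then

$$K\lesssim\Lambda^2N'+\Lambda L.$$

In particular, this holds with $N'=N$.

**Proof:** Let $[a,b]$ be one of the intervals and $Y'$ the slope of $Y$. Fix $s\in(a,b)$ and put $r=\min(s-a,b-s)$. We claim that $k(s)\lesssim\Lambda^2/r^2$.

Normalize at $s$ and put $Y_0=Y(s)$. By (3.2), $\|Y_0-I\|\le1/2$, and so $\|Y_0^{-1}-I\|\le1$. Since $Y_0\pm rY'\succ0$, we have

$$\|Y_0^{-1/2}Y'Y_0^{-1/2}\|_{op}\le1/r,\qquad \|Y'\|_{op}\le2/r.$$

For $|\sigma|\le r/2$ it follows that $Y(s+\sigma)\succeq I/4$. The equality in (3.1) and (3.2) then give $\|Y(s+\sigma)^{-1}-P(s+\sigma)\|\le2$. Hence the function $Q(Y(s+\sigma)^{-1}-I)$, with $Q=Q(s)$, has norm at most $2$.

Its Taylor polynomial of degree $j=\lceil\Lambda\rceil$ differs from it by at most $4\sqrt n\,2^{-j}\le4$ on this interval. By (A.2),

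$$\|Q(Y_0^{-1}Y'Y_0^{-1})\|\lesssim\Lambda/r,\qquad \|Q(Y_0^{-1}Y'Y_0^{-1}Y'Y_0^{-1})\|\lesssim\Lambda^2/r^2.$$

Replacing each $Y_0^{-1}$ by $I$ changes these matrices by $O(1/r)$ and $O(1/r^2)$ in Frobenius norm. So $\|QY'\|\lesssim\Lambda/r$ and $\|Q(Y'^2)\|\lesssim\Lambda^2/r^2$. Since $p\in\mathcal V$ and $Y'-p\in\mathcal V^\perp$, we have $p=Y'-QY'$. The claim now follows from $k=2\|Q(p^2)\|$.

Use (2.5) where $s-a\le a/\sqrt n$ or $b-s\le b/(2\sqrt n)$. These parts contribute $O(1)$ to $K([a,b])$. Using the claim elsewhere gives $K([a,b])\lesssim\Lambda(\Lambda+\log(b/a))$. It remains to sum over the intervals. Q.E.D.

**Remark:** For the parameters of Corollary 5.2 ii), the quantities $N+L$ and $1+K+L$ therefore agree within a factor $O(\Lambda^2)$ on every problem.

## 6 Sharpness of the Upper Bound

In this section the corrector is exact. We use only one restriction on the step length. If a diagonal entry $\zeta$ of $Z$ has $\dot\zeta(a)<0$, then positivity of the predictor forces

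$$b-a<\zeta(a)/|\dot\zeta(a)|. \tag{6.1}$$

### 6.1 A path with uniformly small curvature

Let $D\ge1$ be an integer and let $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/2$ is a sufficiently small absolute constant. Problem $\mathrm A(D,\varepsilon)$ has variables $x,\xi_1,\dots,\xi_D$ and reads

$$\min x\quad\text{s.t.}\quad\begin{pmatrix}x&v^T\\ v&I\end{pmatrix}\succeq0,\quad1\pm\xi_i\ge0,\qquad\text{where }v_i=e^{-i/2}(\xi_i-\varepsilon).$$

Its order is $3D+1$. We denote its path parameter by $u$, and derivatives in $u$ by primes.

**Lemma 6.1:** On the central path of $\mathrm A(D,\varepsilon)$, for all $u>0$,

$$\|Z''\|_Z\lesssim\frac\varepsilon{u^2},\qquad\frac1u\le x\le\frac2u,\qquad\|Z'\|_Z^2=-x'\asymp\frac1{u^2},\qquad|x''|\lesssim\frac1{u^3}.$$

For each $u\in[1,e^D]$, some diagonal entry $\zeta$ of $Z$ satisfies $-\zeta'/\zeta\gtrsim\varepsilon/u$.

**Proof:** The barrier problem separates in the variables $x-\|v\|^2,\xi_1,\dots,\xi_D$. Its solution is $x-\|v\|^2=1/u$ and $\xi_i=\varepsilon\vartheta(z_i)$, where $z_i=ue^{-i}$ and $\vartheta(z)\in(0,1)$ is determined by

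$$z=\frac{\vartheta}{(1-\vartheta)(1-\varepsilon^2\vartheta^2)}.$$

Logarithmic differentiation gives

$$z\frac{d\vartheta}{dz}=\frac{\vartheta(1-\vartheta)}{\omega(\vartheta)},\qquad\omega(\vartheta)=1+\frac{2\varepsilon^2\vartheta^2(1-\vartheta)}{1-\varepsilon^2\vartheta^2}.$$

Here $1\le\omega\le2$ and $d\omega/d\vartheta=O(1)$. With $\partial=u\,d/du$, it follows that

$$\varepsilon-\xi_i\asymp\frac\varepsilon{1+z_i},\qquad\partial\xi_i\asymp\frac{\varepsilon z_i}{(1+z_i)^2},\qquad|\partial^2\xi_i|\lesssim\frac{\varepsilon z_i}{(1+z_i)^2}. \tag{6.2}$$

The $z_i$ form a geometric sequence. So $\sum_iz_i^\alpha/(1+z_i)^2=O(1)$ for $\alpha=1$ and $\alpha=3/2$.

We have $ux=1+\sum_iz_i(\varepsilon-\xi_i)^2$. By (6.2), this sum and its first two $\partial$-derivatives are $O(\varepsilon^2)$. This proves the estimates for $x$, $x'$ and $x''$. Also, $\|Z'\|_Z^2=-\langle Z',P'\rangle=-x'$ by (2.2).

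By (6.2), the scalar entries $1/(1\pm\xi_i)$ together contribute $O(\varepsilon)$ to $u^2\|Z''\|_Z$. The inverse of the matrix block $P_0$ is $\operatorname{diag}(0,I)+uqq^T$ with $q=(1,-v^T)^T$. We have

$$q^TP_0q=1/u,\qquad q'^TP_0q'=\|v'\|^2,\qquad q''^TP_0q''=\|v''\|^2.$$

So this block contributes at most

$$4u^{3/2}\|v'\|+2u^{5/2}\|v''\|+2u^3\|v'\|^2.$$

This is $O(\varepsilon)$, because $u^{3/2}v_i'=\sqrt{z_i}\,\partial\xi_i$ and $u^{5/2}v_i''=\sqrt{z_i}\,(\partial^2-\partial)\xi_i$.

For the last assertion, choose $i$ with $z_i\in[1/e,1]$ and take $\zeta=1/(1+\xi_i)$. Q.E.D.

### 6.2 Translating the path

Next we move this path so that it starts near a prescribed parameter value $\tau$, at a bounded cost in curvature. For an integer $\tau\ge1$, let $\mathrm B(D,\varepsilon,\tau)$ be problem $\mathrm A(D,\varepsilon)$ with the additional constraint $1-x\ge0$ and with $\tau^2$ copies of $\tau+x\ge0$.

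**Lemma 6.2:** Let $D$ exceed a suitable absolute constant. Then problem $\mathrm B(D,\varepsilon,\tau)$ has the following properties.

i) $K([t_0,t_1])\lesssim1+\sqrt\varepsilon\log(2+t_1)$ for all $0<t_0<t_1$.

ii) If $a\le\tau+e^D/2$ and $Z(a)+(b-a)\dot Z(a)\succ0$, then $b-\tau\lesssim\max(1,a-\tau)/\varepsilon$.

**Proof:** Let $x(u)$ be as in Lemma 6.1, and define $u_0\in[1,2]$ by $x(u_0)=1$. For $r=u-u_0>0$ put

$$f=\frac1{1-x},\qquad g=\frac{\tau^2}{\tau+x},\qquad t=u-f+g.$$

Comparing the optimality conditions shows that the central point of $\mathrm B$ at $t$ is that of $\mathrm A$ at $u$. The new diagonal entries of $Z$ are $f$ and $\tau^2$ copies of $g/\tau^2$.

Integrating $x'$ gives $1-x\asymp r/(1+r)$. Hence, by Lemma 6.1,

$$f\asymp\frac{1+r}r,\qquad-f'\asymp\frac1{r^2},\qquad|f''|\lesssim\frac1{r^3},$$

$$\max(\tau-1,\tau/2)\le g\le\tau,\qquad0\le g'\lesssim\frac1{(1+r)^2},\qquad|g''|\lesssim\frac1{(1+r)^3}.$$

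Consequently $t$ increases from $-\infty$ to $\infty$, and

$$t'\asymp\frac{(1+r)^2}{r^2},\qquad\Big|\frac{t''}{t'}\Big|\lesssim\frac1{r(1+r)^2}.$$

For $u\ge3$ we also have $t'\asymp1$ and $t-\tau=u+O(1)$.

i) By the chain rule, $k\,t'^2=\|Z''-Z't''/t'\|_Z$. We bound the three parts of $Z$ separately. The blocks of $\mathrm A$ contribute $O(\varepsilon u^{-2}+r^{-1}(1+r)^{-3})$. The entry $f$ contributes

$$\frac{|f''(1+g')-f'g''|}{ft'}\lesssim(1+r)^{-3}.$$

The $\tau^2$ equal entries together contribute

$$\frac\tau g\,|g''-g't''/t'|\lesssim(1+r)^{-3}+r^{-1}(1+r)^{-4}.$$

Therefore

$$\sqrt k\,dt\lesssim\Big(\frac{\sqrt\varepsilon}u+\frac1{\sqrt r\,(1+r)}\Big)du.$$

Integrating over $u_0<u\le t_1+O(1)$ proves i).

ii) Let $u$ correspond to $t=a$. If $u\le3$, apply (6.1) to the entry $f$. This gives

$$b-a<\frac{ft'}{|f'|}=f+\frac{f(1+g')}{|f'|}=f+O(1).$$

Hence $b\le u+g+O(1)\le\tau+O(1)$.

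If $u>3$, then $u=a-\tau+O(1)\le e^D$. Applying (6.1) to the entry $\zeta$ of Lemma 6.1 gives $b-a\lesssim u/\varepsilon$. Q.E.D.

### 6.3 The worst case

**Theorem 6.3:** There is an absolute constant $\gamma_0\ge1$ with the following property. Let $\gamma_0\le\bar K\le n^{1/6}$ and $1\le L\le n^{1/6}$, and define $\Omega$ and $A$ by (5.1). Then there are an SDP of order $n$ and an interval $[t_0,t_1]$, with $K\le\bar K$ and $\log(t_1/t_0)\le L$, on which the algorithm with exact correctors needs

$$N\gtrsim\Omega/\log A$$

iterations. This remains true if Step 2 is replaced by any rule that keeps the predictor positive definite.

**Proof:** A constant identity block affects neither $K$ nor the steps, so it suffices to construct problems of order at most $n$. By the choice of $\gamma_0$, we may assume that $n$ is large.

*Case $L\ge\bar K\Lambda$.* Take $\mathrm A(D,\varepsilon)$ on $[1,e^D]$, with $D=\lfloor L\rfloor$ and $\varepsilon=\varepsilon_1(\bar K/L)^2$. By Lemma 6.1, $K\lesssim\sqrt\varepsilon D$. So $K\le\bar K$ if the absolute constant $\varepsilon_1$ is small enough. By (6.1) and Lemma 6.1, every step has $b/a\lesssim1/\varepsilon$. Hence

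$$N\gtrsim L/\log(L/\bar K).$$

This suffices, since $L\le\Omega\le3L$.

*Case $L<\bar K\Lambda$.* Put $T=\lfloor(n/5)^{1/5}\rfloor$, $D=\lceil\log T\rceil$ and $\varepsilon=D^{-2}$. Then $D\asymp\Lambda$. By Lemma 6.2 i), there is an absolute constant $\gamma_1\ge1$ that bounds the curvature integral of every $\mathrm B(D,\varepsilon,\tau)$ whenever $t_1\le2T^2$. Take $\gamma_0\ge\gamma_1$ and $M=\lfloor\bar K/\gamma_1\rfloor$, so that $1\le M\le T$.

Form the direct sum of the problems

$$\mathrm B(D,\varepsilon,\tau_j),\qquad\tau_j=(M+j)T,\qquad j=0,\dots,M-1,$$

with separate variables and with the sum of their objectives. Its order is at most $M(3D+2+4T^4)\le5T^5\le n$. Let $t_0=MT$ and $t_1=2MT$, so that $\log(t_1/t_0)=\log2\le L$. If $k_j$ is the curvature of the $j$th summand, then $k^2=\sum_jk_j^2$. Hence $\sqrt k\le\sum_j\sqrt{k_j}$ and $K\le M\gamma_1\le\bar K$.

Fix $j$. The quantity $\max(1,a-\tau_j)$ equals $1$ at the start and is at least $T$ at the end. By Lemma 6.2 ii), each step multiplies it by at most $O(D^2)$ as long as it does not exceed $T/2$. So the number of iterates in $(\tau_j,\tau_j+T/2]$ is $\gtrsim D/\log D$. These intervals are disjoint, and therefore

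$$N\gtrsim\frac{MD}{\log D}\asymp\frac{\bar K\Lambda}{\log\Lambda}.$$

This suffices, since $\Omega\le3\bar K\Lambda$ and $A\ge\Lambda$. Q.E.D.

**Remark:** i) Taking $\bar K=\gamma_0$ and $L=1$ gives problems with $K=O(1)$ and $t_1=2t_0$ that need $\gtrsim\log n/\log\log n$ iterations.

ii) Theorem 6.3 concerns tangent predictors. It does not exclude a better bound for other predictors, and it makes no claim about the joint dependence of (5.2) on $\beta$ and $n$.

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, Interior Point Methods Are Not Worse than Simplex, *SIAM J. Comput.* (2025), arXiv:2206.08810.

[2] D. Dadush, H. Ma, B. Natura and L. A. Végh, Trust Region Interior Point Methods: Optimal $\ell_2$- and Faster Wide-Neighborhood Path Following, preprint.

[3] S. Kakihara, A. Ohara and T. Tsuchiya, Information Geometry and Interior-Point Algorithms in Semidefinite Programs and Symmetric Cone Programs, *J. Optim. Theory Appl.*, 157 (2013).

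[4] S. Kakihara, A. Ohara and T. Tsuchiya, Curvature Integrals and Iteration Complexities in SDP and Symmetric Cone Programs, *Comput. Optim. Appl.*, 57 (2014).

[5] R. D. C. Monteiro and T. Tsuchiya, A Strong Bound on the Integral of the Central Path Curvature and Its Relationship with the Iteration-Complexity of Primal-Dual Path-Following LP Algorithms, *Math. Programming*, 115 (2008).

[6] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer (2004).

[7] A. Ohara, Information Geometric Analysis of a Interior-Point Method for Semidefinite Programming, *RIMS Kôkyûroku*, 1004, 71-89 (1997).

[8] A. Ohara, H. Ishi and T. Tsuchiya, Doubly Autoparallel Structure and Curvature Integrals: Applications to Iteration Complexity for Solving Convex Programs, *Information Geometry*, 7 (2024).

[9] A. Ohara and T. Tsuchiya, An Information Geometric Approach to Polynomial-Time Interior-Point Algorithms: Complexity Bound via Curvature Integral, Optimization Online (2007, revised 2009).

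[10] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed., Wiley (1990).

[11] G. Sonnevend, J. Stoer and G. Zhao, On the Complexity of Following the Central Path of Linear Programs by Linear Extrapolation II, *Math. Programming*, 52 (1991).

[12] G. Zhao and J. Stoer, Estimating the Complexity of a Class of Path-Following Methods for Solving Linear Programs by Curvature Integrals, *Appl. Math. Optim.*, 27 (1993).

## A Appendix

The proofs use two classical results.

**Newton decrement** [6, Theorems 4.1.13 and 4.1.14]. Suppose that a standard self-concordant function has Newton decrement $\lambda<1$ at $Y$. Then its minimizer $Z$ and the Newton iterate $Y_+$ satisfy

$$\|Y-Z\|_Y\le\frac\lambda{1-\lambda},\qquad\lambda(Y_+)\le\Big(\frac\lambda{1-\lambda}\Big)^2. \tag{A.1}$$

In our setting, $r=\|Y-Z\|_Y<1$ implies $Z\succeq(1-r)Y$. So for $\lambda<1/2$ we get $\|Y-Z\|_Z\le r/(1-r)\le\lambda/(1-2\lambda)$, which gives (3.2).

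**V. A. Markov's coefficient inequality** [10, Chapter 2]. Let a real polynomial of degree at most $j$ be bounded by $1$ on $[-1,1]$. Then its $i$th coefficient is bounded in modulus by that of the Chebyshev polynomial $T_j$ or $T_{j-1}$, according to parity, and hence by $j^i/i!$. Rescaling and pairing with unit matrices gives the following form. If $\|\sum_{i\le j}\sigma^iA_i\|\le M$ for $|\sigma|\le r$, then

$$\|A_i\|\le\frac M{i!}\Big(\frac jr\Big)^i. \tag{A.2}$$
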